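# EXACT CONTINUOUS-TIME LOADING OF A SINGLE PATH OF IDENTICAL AFFINE ARCS IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When arc performance functions are affine and departure rates are stepwise, the Dynamic Network Loading Problem (DNLP) can be solved exactly by listing the breakpoints of the flow rates (Farver 2001). We ask how far this method can be improved on the simplest network: one path, carrying one flow from end to end. The number of arcs is part of the input.

We first find the exact worst-case number of breakpoints. If free flow times are at least Δ, then $N$ breakpoints in the departure rate produce at most $N\binom{K}{k}$ breakpoints at the exit of the $k$th arc before time $(K+1)\Delta$. This number is attained.

Our main result shows that no other exact method avoids the difficulty unless P = PSPACE. Deciding whether a given vehicle misses a deadline $T$ is PSPACE-complete when $T/\Delta$ is polynomially bounded. This holds even if all arcs have the same fixed affine performance function and the departure rate stays arbitrarily close to any fixed positive rate below capacity. The reduction uses exponentially small differences in time. High precision is necessary: for such deadlines we approximate the arrival time in time polynomial in the input size and the reciprocal of the error, measured in units of Δ.

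# CHAPTER 1

# INTRODUCTION

Traffic prediction rests on Dynamic Traffic Assignment (DTA) models, and each iteration of a typical DTA algorithm must convert departure rates into travel times. This step, network loading, involves no optimization and no choice by the users. It is therefore natural to expect that it can be carried out both exactly and efficiently. We show that this expectation fails on a uniform road with no junctions, unless P = PSPACE.

## 1.1 The Path Loading Problem

Vehicles enter the first of $m$ consecutive arcs at a given stepwise rate, and all of them continue to the end of the last arc. The time that a vehicle spends on an arc is an affine function of the volume that it finds there on entry. We wish to know when a given vehicle reaches the end. Since there is only one route, this is also the whole DTA problem for the network.

## 1.2 Motivation for a Lower Bound

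Farver (2001) gives an exact algorithm for this model on general networks, and argues that it may save work by computing only at breakpoints. She also observes that breakpoints multiply along a path, and asks for tighter bounds on their number.

A large count would not settle the matter, since another algorithm might store the solution implicitly or compute only the value requested. Excluding this requires a hardness result. A single path is an unlikely place to find one, because no flows merge or separate and no vehicle influences those ahead of it. Indeed, on a path of identical point queues, every arc after the first merely adds a constant delay.

## 1.3 Objectives and Contributions

For a single path with affine arcs and a stepwise departure rate, we:

- determine the exact worst-case number of breakpoints, which also corrects the one-arc bound in Theorem 5 of Farver (2001) (Theorem 1);
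- show that, over a polynomially bounded horizon, an arrival time can be compared exactly with a deadline in polynomial space, and approximated to inverse polynomial accuracy in polynomial time (Theorems 2 and 3); and
- prove that the exact comparison is PSPACE-complete over such a horizon, even for identical arcs and nearly constant demand at any fixed positive load below capacity (Theorem 4).

## 1.4 Background

### 1.4.1 The Dynamic Network Loading Problem

Friesz et al. (1993) proved that affine arcs obey the First In First Out (FIFO) rule. Loading algorithms were developed by Xu et al. (1999), Farver (2001) and Rubio-Ardanaz, Wu and Florian (2003). Carey and McCartney (2002) analyzed the response of one affine arc to abrupt changes of inflow. The fact that one step of inflow generates a train of steps of outflow appears there and in Theorem 4 of Farver (2001), and it is our starting point. Carey and Ge (2005) studied a road divided into consecutive arcs as an approximation to the kinematic wave model.

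### 1.4.2 Lower Bounds for Dynamic Networks

The closest lower bounds that we know of in the literature depend on route choice. In point queue networks, Cominetti, Correa and Olver (2022) constructed equilibria with exponentially many phases, and Graf and Harks (2023) proved NP-hardness for questions about instantaneous equilibria. Foschini, Hershberger and Suri (2014) showed that time-dependent shortest paths can have superpolynomially many breakpoints. We know of no earlier hardness result for loading a single path.

### 1.4.3 Tools from Complexity Theory

We reduce from quantified subset sum (see Travers 2006). Obtaining PSPACE-hardness from shifts and Boolean operations on exponentially long vectors goes back to Pratt and Stockmeyer (1976). Erasing an intermediate value by undoing its computation is an idea of Bennett (1973).

## 1.5 Outline

Chapter 2 formulates the problem, counts breakpoints and gives the two upper bounds on complexity. Chapter 3 contains the hardness proof. Chapter 4 lists the questions that remain.

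# CHAPTER 2

# FORMULATION AND ANALYSIS OF THE PATH LOADING PROBLEM

## 2.1 Notation and Definitions

The path is empty at time 0. The departure rate is nonnegative, has finitely many steps, and vanishes outside a bounded demand period. All data are rational and written in binary.

**Arc Variables**

- $D_k(X)=\alpha_kX+\beta_k$: performance function of arc $k=1,\dots,m$, with $\alpha_k,\beta_k>0$;
- $\Delta$: a positive lower bound on the free flow times $\beta_k$;
- $U_0(t)$: cumulative departures by time $t$;
- $U_k(t)$: cumulative flow that has left arc $k$ by time $t$;
- $u_k(t)$: derivative of $U_k$, taken to be zero for $t<0$. A *breakpoint* is a jump of $u_k$;
- $s_k(t)$: exit time of a vehicle that enters arc $k$ at time $t$.

**Vehicle Variables**

- $x$: a vehicle, labeled by the volume that departs ahead of it;
- $t_0(x)$: its departure time, which may be any time $t\ge0$ with $U_0(t)=x$;
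- $t_k(x)=s_k(t_{k-1}(x))$: the time at which it leaves arc $k$.

**The Late Arrival Problem**

The input consists of the arcs, the departure rate, a departure time $t^*$, a deadline $T$, and an integer $K\ge T/\Delta$ written in unary. The question is whether $s_m\circ\dots\circ s_1(t^*)>T$.

## 2.2 Formulation

The model is
$$s_k(t)=t+\beta_k+\alpha_k\big(U_{k-1}(t)-U_k(t)\big),\qquad U_k(s_k(t))=U_{k-1}(t).\tag{1}$$
It has a unique solution, in which each $s_k$ is continuous and strictly increasing and each $u_k$ is stepwise (Friesz et al. 1993; Farver 2001, Theorems 1–3). Differentiation gives
$$u_k(s_k(t))=\frac{u_{k-1}(t)}{1+\alpha_ku_{k-1}(t)-\alpha_ku_k(t)}.\tag{2}$$
By induction over time intervals of length Δ, (2) implies $\alpha_ku_k<1$. We call $1/\alpha_k$ the *capacity* of the arc.

In vehicle variables, $U_k(t_k(x))=x$ and
$$t_k(x)=t_{k-1}(x)+\beta_k+\alpha_k\big(x-U_k(t_{k-1}(x))\big).\tag{3}$$
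By FIFO, $t_k(x)$ does not depend on the vehicles behind $x$.

## 2.3 The Number of Breakpoints

**Theorem 1** *Let $N$, $K$ and $m$ be positive integers, and count breakpoints in $[0,(K+1)\Delta)$.*

*(i) If $u_0$ has $N$ breakpoints, then $u_k$ has at most $N\binom Kk$.*

*(ii) There is an instance with $m$ arcs in which equality holds for every $k\le m$.*

**Proof of Theorem 1:**

Let $n_k(j)$ be the number of breakpoints of $u_k$ before time $(j+1)\Delta$. By (2), a breakpoint of $u_k$ at $s_k(t)$ requires a breakpoint of $u_{k-1}$ or $u_k$ at $t$, and $t\le s_k(t)-\Delta$. Hence
$$n_k(j)\le n_{k-1}(j-1)+n_k(j-1).$$
We also have $n_0(j)\le N$ for $j\le K$, and $n_k(0)=0$ for $k\ge1$. Pascal's rule gives (i).

For (ii), take
$$\Delta=1,\qquad \eta=\frac1{2N(K+1)^m},\qquad \beta_k=1+N(K+1)^{k-1}\eta,\qquad \alpha_k=\frac{\eta}{2(K+1)^2}.$$
The demand period is $[0,K+1]$. The departure rate alternates between 1 and 2, changing at $\eta,2\eta,\dots,(N-1)\eta$.

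A *word for $u_k$* is a tuple of integers $(i;g_1,\dots,g_k)$ with $0\le i<N$, all $g_l\ge1$ and $\sum g_l\le K$. There are $N\binom Kk$ such words. The *time* of the word is $s_k^{g_k}\circ\dots\circ s_1^{g_1}(i\eta)$, where exponents denote iteration.

The total volume is at most $2(K+1)$, so every travel time exceeds the free flow time by at most $\eta/(K+1)$. The time of a word therefore has integer part $\sum g_l$ and fractional part in $[c\eta,(c+1)\eta)$, where
$$c=i+N\sum_l g_l(K+1)^{l-1}.$$
The integer $c$ determines the word, including $k$. Thus all words have distinct times, and these are less than $K+1$. The argument for (i) shows that every breakpoint of $u_k$ before $K+1$ is the time of a word for $u_k$.

We prove the converse by induction on $\sum g_l$. It holds for $u_0$. For $k\ge1$, the time of a word is $s_k(t)$, where $t$ is the time of a word with smaller sum, for $u_{k-1}$ if $g_k=1$ and for $u_k$ otherwise. Exactly one of these two rates jumps at $t$.

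The right side of (2) is strictly increasing in $u_{k-1}$. It is also strictly increasing in $u_k$ if $u_{k-1}>0$. This positivity holds when $u_k$ jumps at $t$, since $t$ then lies strictly between the first and last entries to arc $k$. In both cases $u_k$ jumps at $s_k(t)$. □

Theorem 5 of Farver (2001) bounds the exit breakpoints of one arc by the *sum* of the number of entrance breakpoints and the number of free flow times in the demand period, rounded up. The correct order is their product. For $N=K=4$, the sum is 10, including the breakpoint at the end of the demand, while our example has at least 16 exit breakpoints.

For $N=1$ and $m=K$, a constant departure rate produces $2^m-1$ exit breakpoints along the path.

## 2.4 Exact Solution in Polynomial Space

**Theorem 2** *The Late Arrival Problem is in PSPACE.*

**Proof of Theorem 2:**

Represent each $U_k$ on $[0,j\Delta]$ by a sorted list of points on its graph, including both endpoints and all corners. For $j=1$ these lists are immediate, and $U_0$ is known throughout.

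To advance to $(j+1)\Delta$, form the points $(s_k(t),U_{k-1}(t))$ for all times $t$ in the lists of $U_{k-1}$ and $U_k$. Add $(0,0)$, sort, remove duplicates, and truncate at $(j+1)\Delta$. By (1), this is a valid new list for $U_k$. At most $K$ rounds cover $[0,T]$. Another $m$ rounds follow the given vehicle, stopping if its time exceeds $T$.

Each new number results from a bounded number of arithmetic operations on old numbers and input data. If fractions are left unreduced, each round multiplies the maximum list length and the maximum bit length by at most a constant, apart from the input data. Every intermediate result thus has length $2^{O(K+m)}$ times a polynomial in the input size.

Integer addition, multiplication, comparison and sorting need only logarithmic work space. Each round therefore needs work space polynomial in the original input size. We compose the rounds in the standard way, recomputing each intermediate bit when it is requested. The work spaces of the at most $K+m$ rounds add up to a polynomial. □

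## 2.5 An Approximation Algorithm

The next identity is the basis of both the algorithm and the hardness proof.

**Lemma 1** *For any vehicles $x,y$ and any arc $k$, there is a number ω with $0\le\omega\le\alpha_k\sup u_k\le1$ such that*
$$t_k(x)=\beta_k+\alpha_k(x-y)+(1-\omega)\,t_{k-1}(x)+\omega\,t_k(y).$$

**Proof of Lemma 1:**

Since $y=U_k(t_k(y))$, we have $U_k(t_{k-1}(x))-y=\bar u\,(t_{k-1}(x)-t_k(y))$, where $\bar u$ is an average of $u_k$. Substitute in (3) and set $\omega=\alpha_k\bar u$. □

Let $x^*=U_0(t^*)$ and $t_0(x^*)=t^*$. The case $x^*=0$ is trivial. Otherwise, choose a positive integer $n$ and proceed as follows.

**Step 0: (Initialization)**

Set $x_i=ix^*/n$ and $\hat t_0(i)=t_0(x_i)$ for $i=0,\dots,n$.

**Step 1: (Main Loop)**

For $k=1,\dots,m$ and $i=0,\dots,n$, set
$$\hat t_k(i)=\beta_k+\min\Big\{\alpha_kx_i+\hat t_{k-1}(i),\ \min_{l<i}\big[\alpha_k(x_i-x_l)+\max(\hat t_{k-1}(i),\hat t_k(l))\big]\Big\}.$$

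**Step 2: (Output)**

Return $\hat t_m(n)$.

**Theorem 3** *Let $T^*$ be the true arrival time. The main loop uses $O(mn^2)$ operations on numbers of polynomial length, and*
$$T^*\le\hat t_m(n)\le T^*+\frac{(T^*)^2}{n\Delta}.$$

**Proof of Theorem 3:**

The operation count is immediate. Each computed value is some $t_0(x_i)$ plus an integer combination of the numbers $\beta_k$ and $\alpha_kx^*/n$, with polynomially bounded coefficients.

Put $c=(\max_k\alpha_k)\,x^*/(n\Delta)$. We prove by induction that
$$t_k(x_i)\le\hat t_k(i)\le(1+c)\,t_k(x_i).$$
The lower bound follows from (3) and Lemma 1.

For the upper bound, let $y=U_k(t_{k-1}(x_i))$. If $y=0$, use the first candidate in the minimum. Otherwise take the largest $l$ with $x_l<y$. Then $l<i$, $\alpha_k(y-x_l)\le c\Delta$, and $t_k(x_l)\le t_{k-1}(x_i)$. Therefore
$$\hat t_k(i)\le t_k(x_i)+c\Delta+c\,t_{k-1}(x_i)\le(1+c)\,t_k(x_i).$$
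Finally, the capacity bound gives $\alpha_kx^*\le t_k(x^*)\le T^*$, so $c\le T^*/(n\Delta)$. □

# CHAPTER 3

# HARDNESS OF EXACT LOADING ON IDENTICAL ARCS

This chapter proves the following result.

**Theorem 4** *Fix rational numbers $\theta_1,\theta_2>0$, $0<f<1/\theta_1$ and $0<\varepsilon\le1$. The Late Arrival Problem is PSPACE-complete even when:*

*(i) every arc has performance function $D(X)=\theta_1X+\theta_2$;*

*(ii) the departure rate has $O(m)$ steps and lies in $[(1-\varepsilon)f,(1+\varepsilon)f]$ throughout the demand period; and*

*(iii) the arrival time is promised to differ from $T$ by at least $2^{-P}$, where $P$ is given in unary.*

Section 3.1 shows that an arc averages the lags of two vehicles, and that the lags themselves determine which two are averaged. Section 3.2 uses this operation to write a program for a PSPACE-complete problem, with short groups of vehicles as registers. Sections 3.3 and 3.4 choose the departure times so that identical arcs execute the program and no other signal reaches its registers.

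## 3.1 Propagation of Lags

Let $\alpha=\theta_1f$ and $\lambda=1-\alpha$. Measure time in units of $\theta_2/\lambda$ and volume in units of $f\theta_2/\lambda$. Then $f=1$ and $D(X)=\alpha X+\lambda$, so a steady flow of rate 1 crosses each arc in time 1. The *lag* of a vehicle relative to this steady flow is
$$a_k(x)=t_k(x)-x-k.$$

Let $A$ and $B$ be any numbers for which $y=x-1+A-B$ is a vehicle. Lemma 1 becomes
$$a_k(x)-(\lambda A+\alpha B)=(1-\omega)\big(a_{k-1}(x)-A\big)+\omega\big(a_k(y)-B\big).\tag{4}$$
Thus, if $a_{k-1}(x)$ is within ρ of $A$ and $a_k(y)$ is within ρ of $B$, then $a_k(x)$ is within ρ of $\lambda A+\alpha B$. The error does not grow.

Our only source of error will be that the path starts empty. We first show that this effect fades quickly.

**Lemma 2** *Let $\gamma=\sqrt\alpha$. If $a_0=0$ on $[0,\bar x]$, then for $x\le\bar x$,*
$$|a_k(x)|\le k(1-\gamma)^{-k}\gamma^{\lfloor x\rfloor}.$$

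**Proof of Lemma 2:**

We may discard the vehicles behind $\bar x$, so that $u_0\le1$. Equation (2) then gives $u_k\le1$ for all $k$, by induction over intervals of length Δ. Hence $\omega\le\alpha$.

If $x<1$, each travel time of vehicle $x$ lies in $[\lambda,1]$, so $|a_k(x)|\le k$. If $x\ge1$, equation (4) with $A=B=0$ gives
$$|a_k(x)|\le|a_{k-1}(x)|+\gamma^2|a_k(x-1)|.$$
The numbers $c_k=k(1-\gamma)^{-k}$ satisfy $c_{k-1}+\gamma c_k\le c_k$. The claim follows by induction on $k+\lfloor x\rfloor$. □

## 3.2 A Register Program

### 3.2.1 The Source Problem

Given nonnegative integers $w_1,\dots,w_d,w$ in binary, with $d\ge2$ even, it is PSPACE-complete to decide whether
$$\forall v_d\,\exists v_{d-1}\cdots\forall v_2\,\exists v_1:\quad\sum_g v_gw_g=w,\tag{5}$$
where each $v_g$ ranges over $\{0,1\}$.

This form of quantified subset sum follows by applying the textbook reduction from 3SAT to subset sum to a quantified formula. Each variable selects one of two numbers, and we subtract the smaller from both and from the target. The slack numbers are quantified existentially and innermost. Zeros are inserted to make the quantifiers alternate.

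Let $i_0=\sum w_g$ and $i_1=i_0+w$. Take the least $n\ge1$ with $2^n>i_1$, and define
$$I=\{0,\dots,2^n-1\},\qquad S_0=\{i_0\},\qquad S_g=I\setminus\big(S_{g-1}\cup(S_{g-1}+w_g)\big).$$
An element $i$ of $I$ belongs to $S_g$ exactly when no $v_g$ satisfies $i-v_gw_g\in S_{g-1}$. Every number $i_1-\sum v_gw_g$ lies in $I$. Unfolding the recursion therefore shows that (5) holds if and only if $i_1\in S_d$.

### 3.2.2 Registers and Instructions

Each register $R$ has a *level* $\ell(R)$ between 1 and $J=d+n+1$. For each sign there are:

- registers $R_g^\pm$ at level $g+n+1$, for $0\le g\le d$; and
- registers $C_{g,l}^\pm$ at level $g+l$, for $1\le g\le d$ and $0\le l\le n$.

For $g=1,\dots,d$ in turn, and for each sign, the program has the following instructions.

**Step 1: (Build a Comb)** For $l=1,\dots,n$, register $C_{g,l}^\pm$ reads $C_{g,l-1}^\pm$ with shift 0, and then with shift $2^{l-1}$.

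**Step 2: (Load)** $R_g^\pm$ reads $R_{g-1}^+$ with shift 0, and then with shift $w_g$.

**Step 3: (Test)** $R_g^\pm$ reads $C_{g,n}^\pm$ with shift 0.

**Step 4: (Unload)** $R_g^\pm$ reads $R_{g-1}^-$ with shift 0, and then with shift $w_g$.

There are $2d(2n+5)$ instructions, and each reads from the level immediately below. Put
$$L=J(J+1),\qquad m=2d(2n+5)L.$$
The $i$th instruction is assigned to arc $iL$.

A *bump* of radius $r$ equals its height within distance $r$ of its center, vanishes beyond distance $2r$, and is linear in between. Define
$$\kappa=\frac{\varepsilon}{30n},\qquad r_0=\frac14,\qquad \delta_g=\alpha^{n+1}\kappa r_g,\qquad r_{g+1}=\frac{\alpha\lambda^m\delta_g}{3}.$$
These numbers have polynomial length. Each register $R$ has an initial function $\varphi_R$ on the real line:

- for $R_0^\pm$, the bump with center $i_0$, radius $r_0$ and height $\pm\delta_0$;
- for $C_{g,0}^\pm$, the bump with center 0, radius $r_g$ and height $\pm\kappa r_g$;
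- for all other registers, zero.

All slopes are at most κ in absolute value.

### 3.2.3 Execution of the Program

We derive formal statements $R^k(p)\doteq A$, read as "after arc $k$, register $R$ has value $A$ at position $p$". There are three rules.

**(R0)** $R^0(p)\doteq\varphi_R(p)$.

**(R1)** If $R$ does not read on arc $k$, and $R^{k-1}(p)\doteq A$, then $R^k(p)\doteq A$.

**(R2)** If $R$ reads $Q$ with shift τ on arc $k$, and
$$R^{k-1}(p)\doteq A,\qquad Q^k\big(p-\tau+\lambda^{k-1}A-\lambda^kB\big)\doteq B,$$
then $R^k(p)\doteq A+\alpha B$.

Since $\lambda+\alpha=1$, every derived statement $R^k(p)\doteq A$ satisfies $|\lambda^kA|\le1$.

**Lemma 3** *The statement $(R_d^+)^m(i_1)\doteq\delta_d\mathbf 1_{S_d}(i_1)$ can be derived.*

**Proof of Lemma 3:**

Say that $R$ *holds* a sequence $c$ at offset $o$ with radius $r$ if, at the current arc $k$, we can derive $R^k(i+o+p)\doteq c(i)$ for all integers $i$ and all $|p|\le r$. The offset is 0 unless stated. By (R1), a register keeps what it holds until it next reads.

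Rule (R2) has the following *addition property*. Suppose $R$ holds $c$ with radius $r$, and $Q$ holds $c'$ at the same offset with radius $r+2\mu$, where $|c|,|c'|\le\mu$. After reading $Q$ with integer shift τ, register $R$ holds $c(i)+\alpha c'(i-\tau)$ with radius $r$.

*Induction Hypothesis:* After its last instruction, $R_g^\pm$ holds $\pm\delta_g\mathbf 1_{S_g}$ with radius $r_g/4$.

*Base Case:* For $g=0$ this follows from (R0).

*Induction Step:* Let $g\ge1$. Initially, $C_{g,0}^\pm$ holds $\pm\kappa r_g\mathbf 1_{\{0\}}$ at offset 0, and the zero sequence at every offset in $[3r_g,1/2]$. In each case the radius is $r_g$.

Apply the addition property to Step 1 with $\mu=\kappa r_g$. Register $C_{g,l}^\pm$ then holds $\pm\alpha^l\kappa r_g\mathbf 1_{\{0,\dots,2^l-1\}}$ at offset 0, and zero at every offset in $[3r_g,1/2]$. The radius is $(1-2l\kappa)r_g\ge r_g/2$.

For Steps 2 and 4 we use $\mu=3\delta_{g-1}$. This is allowed because
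$$r_g/4+6\delta_{g-1}\le7\kappa r_{g-1}\le r_{g-1}/4.$$
After Step 2, register $R_g^\pm$ holds, with radius $r_g/4$, the sequence
$$c=\alpha\delta_{g-1}\big(\mathbf 1_{S_{g-1}}+\mathbf 1_{S_{g-1}+w_g}\big).$$

Let Step 3 take place on arc $k$, and consider a position $i+p$ with $|p|\le r_g/4$.

- If $c(i)=0$, apply (R2) with $B=\pm\alpha^n\kappa r_g\mathbf 1_I(i)$. The position read is within $r_g/2$ of $i$, where the comb has this value.
- If $c(i)>0$, apply (R2) with $B=0$. The position read is $i+o+p$ with $o=\lambda^{k-1}c(i)\in[3r_g,1/2]$, where the comb has value zero.

Thus $R_g^\pm$ now holds $c\pm\delta_g\mathbf 1_{S_g}$ with radius $r_g/4$. By the addition property, Step 4 subtracts $c$. □

## 3.3 Placement of the Registers

Identical arcs cannot store different instructions. We store them in a background lag, which shifts the vehicle $y$ in (4) by an amount depending on the arc and the level.

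Let $\sigma(0,j)$, for $-m\le j\le J$, be free parameters. Define
$$\sigma(k,-m-1)=0,\qquad \sigma(k,j)=\lambda\sigma(k-1,j)+\alpha\sigma(k,j-1),$$
and set $b(k,j)=-\lambda\sum_{i=-m}^j\sigma(k,i)$. Summing the recursion gives the first identity below. Comparing it with $b(k,j)-b(k,j-1)=-\lambda\sigma(k,j)$ gives the second:
$$b(k,j)=\lambda b(k-1,j)+\alpha b(k,j-1),\qquad b(k-1,j)-b(k,j-1)=-\sigma(k,j).\tag{6}$$

A *site* is a pair $(k,j)$ with $1\le k\le m$ and $1\le j\le J$. If $R$ reads on arc $k$, then $(k,\ell(R))$ is an *instruction site*. A *chain* is a sequence of sites
$$(k_1,j+1),\ (k_2,j+2),\ \dots\qquad\text{with }k_1\le k_2\le\cdots.$$
Chains describe all the ways in which a lag can pass from level to level. There are exponentially many, but the next lemma separates those made of instructions from the rest.

**Lemma 4** *Regard each $\sigma(k,j)$ as a linear form in the free parameters.*

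*(i) The forms at the instruction sites are linearly independent.*

*(ii) If the sum of the forms along a chain lies in their span, then every site of the chain is an instruction site.*

**Proof of Lemma 4:**

Let $G_{k,j}(z)=\lambda^kz^{J-j}(1-\alpha z)^{-k}$. Solving the recursion gives
$$\sigma(k,j)=\sum_{i=-m}^J\sigma(0,i)\,[z^{J-i}]\,G_{k,j}(z),$$
where brackets extract a Taylor coefficient at 0.

Any linear combination of the $G_{k,j}$ is a polynomial of degree less than $m+J$ divided by $(1-\alpha z)^m$. It is therefore zero if its Taylor coefficients through degree $m+J$ vanish. Hence the forms $\sigma(k,j)$ and the functions $G_{k,j}$ satisfy the same linear relations.

As a Laurent polynomial in $1-\alpha z$, the function $G_{k,j}$ has exponents in $[-k,-k+J-1]$. These ranges are disjoint for distinct instruction sites, which proves (i).

For (ii), suppose that the sum along a chain equals a combination of the functions at instruction sites. Sort all instruction sites and chain sites by $k$. Cut the list wherever consecutive values of $k$ differ by at least $J$. Different groups use disjoint ranges of exponents, so the equality holds within each group. The chain has at most $J$ sites, and consecutive instruction sites are $J(J+1)$ arcs apart. Each group therefore contains at most one instruction site.

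Take a group containing chain sites $(k_1,j_1),\dots,(k_r,j_r)$, in chain order, with $r\ge1$. Their sum is positive on $0<z<1/\alpha$. The group must thus contain an instruction site $(k,j)$, and
$$\sum_{i=1}^rG_{k_i,j_i}=c\,G_{k,j}\qquad\text{for some }c>0.$$
The order of vanishing at 0 gives $j=j_r$. The order of the pole at $1/\alpha$ gives $k=k_r$, since positive terms cannot cancel. At infinity the first term alone dominates, so $k+j=k_1+j_1$. The numbers $k_i+j_i$ increase strictly along a chain. Hence $r=1$, and the one chain site is the instruction site. □

We also give each register $R$ an *address* $\xi_R$. For $\ell(Q)\le\ell(R)$, a *connection* from $Q$ to $R$ is a chain on the levels $\ell(Q)+1,\dots,\ell(R)$. It is empty if the two levels are equal. Its *mismatch* is
$$\xi_Q+\sum_{(k,j)\text{ in the chain}}\sigma(k,j)-\xi_R.$$
The connection is *proper* if its sites are those of instructions "$Q_i$ reads $Q_{i-1}$" for a sequence $Q=Q_0,Q_1,\dots,Q_r=R$. In particular, an empty connection is proper only if $Q=R$.

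Put
$$W=(J+1)(2^n+2),\qquad \nu=\frac{\varepsilon}{8(m+J+4)}.$$

**Lemma 5** *In polynomial time one can compute rational parameters $\sigma(0,j)$, addresses $\xi_R$ and a scale $h>0$ such that:*

*(i) if $R$ reads $Q$ with shift τ on arc $k$, then $\sigma(k,\ell(R))=\xi_R-\xi_Q+h\tau$;*

*(ii) every improper connection has mismatch at least $3Wh$ in absolute value; and*

*(iii) $Wh$, all $|\xi_R|$, and all $|\sigma(k,j)|$ with $0\le k\le m$ and $-m\le j\le J$ are at most ν.*

**Proof of Lemma 5:**

Collect the parameters and addresses in one vector. Let $V$ be the subspace defined by the equations
$$\xi_Q+\sigma(k,\ell(R))-\xi_R=0,$$
one for each instruction.

Suppose a mismatch vanishes on all of $V$. It is then a linear combination of the left sides of these equations. Compare the terms in σ. By Lemma 4, the chain consists of instruction sites, and the combination has coefficient 1 on those instructions and 0 on the others. Now compare the address terms, level by level. The first instruction reads the initial register, each later one reads the register written by its predecessor, and the last writes the final register. So the connection is proper.

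Compute a basis $e_1,\dots,e_r$ of $V$, scaled so that all $\sigma(k,j)$ and $\xi_R$ are integers on each basis vector. Let $H$ be $J+2$ times the largest absolute value of these integers. On each $e_i$, every mismatch is an integer in $[-H,H]$. By uniqueness of balanced base $2H+1$ expansions, every improper mismatch is a nonzero integer on
$$e=\sum_i(2H+1)^ie_i.$$

By Lemma 4(i), we can compute a vector $e'$ with zero addresses for which σ equals the required shift τ at each instruction site. Let $H'$ be $J$ times the largest $|\sigma(k,j)|$ on $e'$. It bounds every mismatch on $e'$. The vector
$$h\big((3W+H')e+e'\big)$$
then satisfies (i) and (ii) for every $h>0$. A sufficiently small $h$ of polynomial length gives (iii).

Only rational linear algebra of polynomial size has been used. The chains are never listed. □

## 3.4 Construction of the Departure Rate

Let $\rho=h\lambda^m\delta_d/3$. Choose an integer $x_0\ge m+2$ with
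$$m(1-\gamma)^{-m}\gamma^{x_0-m-2}\le\rho.\tag{7}$$
Since α is fixed, we may take $x_0=O(m+\log(1/\rho))$, which is polynomial in the size of (5).

The total volume is $x_0+J+1/4$. Set $a_0(x)=0$ for $x\le x_0-m-3/4$. For $-m\le j\le J$ and $|q|\le1/4$, set
$$a_0(x_0+j+q)=b(0,j)+\sum_{R:\ \ell(R)=j}h\,\varphi_R\!\left(\frac{q-\xi_R}{h}\right).\tag{8}$$
Interpolate linearly between these intervals.

Each $\varphi_R$ is supported in $[-W,W]$. By Lemma 5(ii) for empty connections, the bumps in (8) have disjoint supports. By Lemma 5(iii), they lie in $|q|\le2\nu$. Their slopes are at most κ in absolute value, and those of the interpolating pieces are at most $2\nu$.

Thus $|a_0'|\le\varepsilon/2$. The departure times $t_0(x)=x+a_0(x)$ define a stepwise rate $1/(1+a_0')$ that lies in $[1-\varepsilon,1+\varepsilon]$ and has $O(m)$ steps.

We first treat vehicles that no bump can reach. Call $(k,j,q)$ *clear* if
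$$\Big|q-\xi_Q-\sum_{\text{chain}}\sigma\Big|>Wh$$
for every register $Q$ with $\ell(Q)\le j$ and every chain on levels $\ell(Q)+1,\dots,j$ whose arcs are at most $k$.

**Lemma 6** *Let $0\le k\le m$, $-m-1\le j\le J$ and $|q|\le1/4-(j+m+1)\nu$. If $(k,j,q)$ is clear, then*
$$|a_k(x_0+j+q)-b(k,j)|\le\rho.$$

**Proof of Lemma 6:**

We use induction on $k+j$.

*Base Cases:* For $j=-m-1$, we have $b(k,j)=0$, and the claim follows from Lemma 2 and (7). For $k=0$ and $j\ge-m$, it follows from (8).

*Induction Step:* The triple $(k-1,j,q)$ is clear. So is $(k,j-1,q-\sigma(k,j))$, since each chain relevant to it can be extended by the site $(k,j)$. Both triples satisfy the required bound on their last coordinate. Apply (4) with $A=b(k-1,j)$ and $B=b(k,j-1)$, and use (6). □

We can now show that the traffic executes the program. Position $p$ of register $R$ is represented by the vehicle
$$x(R,p)=x_0+\ell(R)+\xi_R+hp.$$

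**Lemma 7** *If $R^k(p)\doteq F$ can be derived and $|p|\le(J+1-\ell(R))(2^n+2)$, then*
$$\big|a_k(x(R,p))-b(k,\ell(R))-h\lambda^kF\big|\le\rho.$$

**Proof of Lemma 7:**

We use induction on the derivation, and write $j=\ell(R)$.

*Base Case:* For (R0), the claim follows from (8) and the separation of addresses on one level.

*Induction Step:* Let $A$ and $B$ be as in the last rule used, taking $B=0$ for (R1). In both cases $F=A+\alpha B$. We apply (4) at $x(R,p)$ with the values
$$A'=b(k-1,j)+h\lambda^{k-1}A,\qquad B'=b(k,j-1)+h\lambda^kB.$$
By (6), $\lambda A'+\alpha B'=b(k,j)+h\lambda^kF$. By induction, $a_{k-1}(x(R,p))$ is within ρ of $A'$. It remains to show that $a_k(y)$ is within ρ of $B'$, where
$$y=x_0+(j-1)+q,\qquad q=\xi_R-\sigma(k,j)+h\big(p+\lambda^{k-1}A-\lambda^kB\big).$$

For (R2), Lemma 5(i) gives $y=x(Q,p')$ with $p'=p-\tau+\lambda^{k-1}A-\lambda^kB$. We have $|p'|\le|p|+2^n+2$, and $Q$ is one level lower. The induction hypothesis for $Q^k(p')\doteq B$ is then the required bound.

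For (R1), we show that $(k,j-1,q)$ is clear. Take a register $Q$ and a chain as in the definition, and append $(k,j)$. The result is a connection from $Q$ to $R$. It is improper, because $R$ does not read on arc $k$. Since $|p+\lambda^{k-1}A|\le W$, Lemma 5(ii) gives
$$\Big|q-\xi_Q-\sum_{\text{chain}}\sigma\Big|\ge3Wh-Wh>Wh.$$
Moreover, $|q|\le3\nu\le1/4-(j+m)\nu$. Lemma 6 now gives the required bound. □

## 3.5 Completion of the Reduction

**Proof of Theorem 4:**

Membership is Theorem 2. For hardness, construct the path and departure rate above from an instance of (5). Let
$$x^*=x(R_d^+,i_1),\qquad t^*=t_0(x^*),\qquad T=x^*+m+b(m,J)+\tfrac32\rho.$$
By Lemmas 3 and 7,
$$\big|t_m(x^*)-x^*-m-b(m,J)-3\rho\,\mathbf 1_{S_d}(i_1)\big|\le\rho.$$
If (5) is true, the vehicle arrives no earlier than $T+\rho/2$. If (5) is false, it arrives no later than $T-\rho/2$.

All data are computable in polynomial time. The deadline is $O(x_0+m+J)$ and the free flow time λ is fixed, so $K$ can be written in unary. The same holds for $P$, since $\log(1/\rho)$ is polynomial. Restoring the original units multiplies times and volumes by fixed rational constants. □

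# CHAPTER 4

# CONCLUSIONS AND FURTHER DIRECTIONS OF RESEARCH

Affine performance functions and stepwise departure rates make exact loading a finite computation, but not a short one. On a single path, an algorithm that lists breakpoints can be forced to list exponentially many. Unless P = PSPACE, no algorithm computes even one arrival time to $P$ binary places in time polynomial in $P$, the input size and $T/\Delta$. This remains true for identical arcs and light, nearly steady traffic.

The result concerns exact or very precise computation. By Theorem 3, moderate accuracy on a path is available at polynomial cost.

Several questions remain. Our reduction encodes the instance in small variations of the departure rate, and we do not know the complexity when that rate is exactly constant and the arcs may differ. The example attaining the bound of Theorem 1 uses distinct free flow times and small slopes, and we have not determined the exact count for identical arcs. Finally, we have not bounded the additional breakpoints created by repeated averaging in Farver's DTA algorithm.

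# REFERENCES

C. H. Bennett (1973). Logical Reversibility of Computation. *IBM Journal of Research and Development* 17, pp. 525–532.

M. Carey and Y. E. Ge (2005). Convergence of a Discretised Travel-Time Model. *Transportation Science* 39, pp. 25–38.

M. Carey and M. McCartney (2002). Behaviour of a Whole-Link Travel Time Model Used in Dynamic Traffic Assignment. *Transportation Research Part B* 36, pp. 83–95.

R. Cominetti, J. Correa and N. Olver (2022). Long-Term Behavior of Dynamic Equilibria in Fluid Queuing Networks. *Operations Research* 70, pp. 516–526.

J. M. Farver (2001). Continuous Time Algorithms for a Variant of the Dynamic Traffic Assignment Problem. Masters Thesis, Massachusetts Institute of Technology.

L. Foschini, J. Hershberger and S. Suri (2014). On the Complexity of Time-Dependent Shortest Paths. *Algorithmica* 68, pp. 1075–1097.

T. L. Friesz, D. Bernstein, T. E. Smith, R. L. Tobin and B. W. Wie (1993). A Variational Inequality Formulation of the Dynamic Network User Equilibrium Problem. *Operations Research* 41, pp. 179–191.

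L. Graf and T. Harks (2023). A Finite Time Combinatorial Algorithm for Instantaneous Dynamic Equilibrium Flows. *Mathematical Programming* 197, pp. 761–792.

V. R. Pratt and L. J. Stockmeyer (1976). A Characterization of the Power of Vector Machines. *Journal of Computer and System Sciences* 12, pp. 198–221.

J. M. Rubio-Ardanaz, J. H. Wu and M. Florian (2003). Two Improved Numerical Algorithms for the Continuous Dynamic Network Loading Problem. *Transportation Research Part B* 37, pp. 171–190.

S. Travers (2006). The Complexity of Membership Problems for Circuits over Sets of Integers. *Theoretical Computer Science* 369, pp. 211–229.

Y. W. Xu, J. H. Wu, M. Florian, P. Marcotte and D. L. Zhu (1999). Advances in the Continuous Dynamic Network Loading Problem. *Transportation Science* 33, pp. 341–353.
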